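# Approximation by Integer Superpositions of a Hard Limiter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which decision functions can be approximated by one hidden layer of hard limiters when the output weights are integers and the number of units is unrestricted. For mean square error on the unit cube and decision regions of finite perimeter, we give a complete answer. Approximation is possible only when the decision function is already computed exactly, on every smaller concentric cube, by a finite network of this kind. The obstruction comes from the wave equation and persists at every fixed precision of the output weights. We also show that integer weights are universal for all input distributions under every loss of order $o(t)$, but not under the loss $t\log(e+t)$.

**Key words.** Neural networks, Integer weights, Wave equation, Finite perimeter.

## 1. Introduction

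A network with one hidden layer of hard limiters computes a function of $x\in\mathbb R^n$ of the form

$$G(x)=\sum_{j=1}^N\alpha_j\,\sigma(y_j^Tx+\theta_j),\qquad \sigma(t)=\begin{cases}1,&t\ge0,\\0,&t<0,\end{cases}\tag{1}$$

with $y_j\in\mathbb R^n$ and $\alpha_j,\theta_j\in\mathbb R$. Cybenko [C] encodes a partition $P_1,\dots,P_k$ of the unit cube by its *decision function*, which equals $j$ on $P_j$. He proves that the sums (1) approximate every such function.

The target in that theorem is integer valued, and so is each unit. Only the weights $\alpha_j$ are allowed to be fractional. Are the fractions needed? Since units can be repeated, this is the same as asking whether a network can classify by adding and subtracting votes.

For $n=1$ integer weights clearly suffice. For $n\ge2$ there is no evident obstruction. The hyperplanes can be arbitrarily numerous and arbitrarily close together, and a family of thin slabs imitates a fractional weight on average. The Hahn–Banach argument of [C] does not apply, because the sums in question form a group rather than a vector space.

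Our main result is that, in mean square, integer weights can approximate a decision function with regions of finite perimeter only if they represent it exactly on every smaller concentric cube. Every decision boundary must be a hyperplane that crosses the whole cube with a constant jump. The indicator of a quarter of the unit square, for example, cannot be approximated with mean square error below $1/180$. We also show that the answer changes completely when large errors are penalized less than linearly.

With real weights, Hornik [H] proved density in $L^p(\mu)$ for every finite measure $\mu$ and $1\le p<\infty$. Rates are given in [Ba], and [KCLS] is a recent account of hard limiter networks. Two kinds of universality theorem for restricted weights are known to us. Auer *et al.* [ABM] count votes, but divide the count by a number that grows with the accuracy. Güntürk and Li [GL] use one-bit weights, but with continuous activations and growing depth. In the negative direction, Khalife *et al.* [KCB] show that some polygons have no exact representation (1), and Kainen *et al.* [KKV] show that the sums with a *fixed* $N$ form a closed set. Discrepancy theory [A], [CMS] bounds the $L^2$ norm of a signed sum from below when the hyperplanes are separated. We know of no earlier description of the limits of integer sums with no restriction on number or separation.

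The proof rests on one observation. A step function on the line splits under the wave equation into two steps of half the height, so twice the wave propagator maps integer networks to integer networks. It is also local and bounded on $L^2$. A mean square limit of such networks must therefore stay integer valued when it is propagated.

Several ingredients are borrowed. Plane wave solutions are classical [J]. Boman [Bo] drew attention to compactly supported distributions whose Radon transforms live on the tangents of an ellipse, and our wave kernels are of this type. Recognizing an integer valued function as constant from its differences is a theme of [Br]. Section 4 uses a Perron tree, written in binary digits as in [K], in the spirit of the line covering theorems of Davies [D] and Csörnyei [Cs].

Section 2 proves the structure theorem, and Section 3 applies it to decision regions. Section 4 treats other error criteria. Section 5 collects the results and states what remains open.

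## 2. Main Results

Throughout, $n\ge2$, $I_n=[0,1]^n$, $m$ is Lebesgue measure, and $B_r$ is the open disc of radius $r$ about the origin. Let $\mathcal N$ be the set of sums (1) with all $\alpha_j\in\mathbb Z$. It contains the integer constants. In Sections 2 and 3, functions that agree almost everywhere are identified. We use $\hat f(\xi)=\int f(x)e^{-i\xi^Tx}dx$.

**Definition.** A function $f$ on an open set $\Omega$ is *attainable* in $\Omega$ if it is an $L^2(K)$ limit of members of $\mathcal N$ for every compact $K\subset\Omega$.

Attainable functions are integer valued. They form a group that is closed under local $L^2$ limits, and attainability is preserved by invertible affine changes of variable. By Fubini's theorem and passage to a subsequence, an attainable function has an attainable restriction to almost every two-dimensional plane parallel to a given one.

We use the following facts from [AFP]. If $f$ is bounded, integer valued and of locally bounded variation, then its gradient is the measure

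$$Df=[f]\,\nu\,\mathcal H^{n-1}|_S.\tag{2}$$

Here $S$ is a countably rectifiable Borel set, $\nu$ is its unit normal, and the jump $[f]$ is a nonzero integer. On any hyperplane, $f$ has two one-sided traces, attained locally in $L^1$. Their difference is the jump on $S$ and is zero elsewhere.

**Theorem 1.** *Let $\Omega\subset\mathbb R^n$ be open and convex. Let $f$ be bounded, of locally bounded variation, and attainable in $\Omega$. Then on every compact subset of $\Omega$, $f$ coincides with a member of $\mathcal N$.*

The proof requires three lemmas, all set in the plane.

**Definition.** For a real $2\times2$ matrix $A$, the *wave operator* $W_A$ is the Fourier multiplier $2\cos|A\xi|$. We write $W_t$ when $A$ is $t$ times the identity.

Poisson's formula for the wave equation reads

$$W_tf(x)=\frac1\pi\,\frac{\partial}{\partial t}\int_{|z|<t}\frac{f(x-z)}{\sqrt{t^2-|z|^2}}\,dz.\tag{3}$$

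The kernel of $W_A$ is the image of the kernel of $W_1$ under $A^T$. It is therefore a distribution supported in the closed disc of radius $\|A\|$. Also, $W_A$ has norm at most 2 on $L^2$.

**Lemma 1.** *If $f$ is attainable in $\Omega\subset\mathbb R^2$, then $W_Af$ is attainable, and so integer valued, in $\{x:\operatorname{dist}(x,\Omega^c)>\|A\|\}$.*

*Proof.* The image of the kernel under $z\mapsto y^Tz$ has Fourier transform $2\cos(s|Ay|)$. It thus consists of unit masses at $\pm|Ay|$, and

$$W_A\big[\sigma(y^Tx+\theta)\big]=\sigma(y^Tx+\theta+|Ay|)+\sigma(y^Tx+\theta-|Ay|).$$

Hence $W_A\mathcal N\subset\mathcal N$. The support property and the $L^2$ bound allow passage to the limit. ∎

The next lemma shows that a jump cannot change along a line.

**Lemma 2.** *Let $b$ be bounded and measurable on an open interval $I$. If $F(x)=b(x_1)\sigma(x_2)$ is attainable in $I\times\mathbb R$, then $b$ is constant.*

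*Proof.* Let $0<d<t$ and $\operatorname{dist}(x_1,I^c)>t$. At the point $(x_1,-d)$, the integral in (3) equals

$$\int_{s^2<t^2-d^2}b(x_1-s)\arccos\frac d{\sqrt{t^2-s^2}}\,ds.$$

The arccosine, extended by zero, is absolutely continuous in $t$. Differentiation gives $W_tF(x_1,-d)=(P_{t,d}*b)(x_1)$, where

$$P_{t,d}(s)=\frac{td}{\pi(t^2-s^2)\sqrt{t^2-d^2-s^2}}=\frac1\pi\frac{\partial}{\partial s}\arctan\frac{sd}{t\sqrt{t^2-d^2-s^2}}\tag{4}$$

for $s^2<t^2-d^2$, and $P_{t,d}=0$ elsewhere.

By the second expression, $P_{t,d}$ is a probability density. By Scheffé's lemma it depends continuously on $(t,d)$ in $L^1$. So $P_{t,d}*b$ is continuous in $(x_1,t,d)$. It is integer valued by Lemma 1, and hence independent of $x_1$. As $t\to0$ with $d=t/2$, it converges to $b$ locally in $L^1$. ∎

It remains to exclude boundaries that contain no straight pieces. Such a boundary may have no curvature in any pointwise sense, so we argue with Fourier transforms.

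**Lemma 3.** *Let $f$ be bounded, of locally bounded variation, and attainable in a connected open set $\Omega\subset\mathbb R^2$. If $|Df|$ gives no mass to any line, then $f$ is constant.*

*Proof.* It suffices to prove that $f$ is constant near each point. After a translation and a dilation, the point is the origin and $\overline B_{10}\subset\Omega$. Multiply $f$ by a smooth cutoff equal to 1 on $B_{10}$. Now $f$ is bounded, compactly supported, of bounded variation on $\mathbb R^2$, and attainable in $B_{10}$. The measure $|Df|$ still vanishes on lines.

We have $\|f(\cdot+h)-f\|_2^2\le C|h|$. Averaging over $|h|\le1/\lambda$ and using Plancherel's theorem gives

$$\int_{|\xi|\ge\lambda}|\hat f|^2\le C/\lambda\qquad(\lambda>0).\tag{5}$$

We will improve this locally to $o(1/\lambda)$. Below, $0<\eta<1$, and constants do not depend on $\eta$.

*Step 1: a small operator that preserves integers.* Put

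$$c_a(s,t)=2\cos\sqrt{a^2s^2+at^2},\qquad q=c_3-2\cos(s)\,c_2+c_1.$$

We claim that

$$|q(s,t)|\le C\min\{1,\ t^2,\ t^4/|s|^3\}.\tag{6}$$

The first bound is clear. The second holds because $q(s,0)=0$ and $r\mapsto\cos\sqrt r$ is Lipschitz on $[0,\infty)$. For the third, note that

$$\Big|\sqrt{a^2s^2+at^2}-a|s|-\frac{t^2}{2|s|}\Big|\le\frac{t^4}{8|s|^3}\qquad(a=1,2,3).$$

The shift $\gamma=t^2/(2|s|)$ does not depend on $a$, and

$$\cos(3|s|+\gamma)-2\cos(s)\cos(2|s|+\gamma)+\cos(|s|+\gamma)=0.$$

This proves (6).

Let $u$ be a unit vector, and let $v$ be its rotation by a right angle. Write $\mathbb E$ for the average over $u$. Let $M_u$ be the operator with multiplier $q(u^T\xi,\eta v^T\xi)$. It has the form

$$M_u=W_{A_3}-W_{A_0}W_{A_2}+W_{A_1},$$

where $\|A_0\|=1$ and $\|A_a\|=a$ for $a=1,2,3$. By Lemma 1, $M_uf$ is integer valued on $B_7$.

Fix $\xi\neq0$ and set $\tau=\eta|\xi|$. By (6),

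$$\mathbb E\,|q(u^T\xi,\eta v^T\xi)|\le C\,\mathbb E\min\{1,\tau^4/|u^T\xi|^3\}\le C\tau^{4/3}/|\xi|=C\eta\tau^{1/3}.$$

Hence $\mathbb E\,q^2\le C\eta\tau^{1/3}\min\{1,\tau^2\}$. By (5), the integral of $|\hat f|^2$ over the shell $2^i\le\tau<2^{i+1}$ is at most $C\eta2^{-i}$. Since $|l|\le l^2$ for every integer $l$,

$$\mathbb E\,\|M_uf\|_{L^1(B_7)}\le\mathbb E\,\|M_uf\|_2^2\le C\eta^2\sum_{i\in\mathbb Z}2^{-2i/3}\min\{1,4^i\}\le C\eta^2.\tag{7}$$

*Step 2: a uniformly small test function.* Choose a real even $\varphi\in C_c^\infty(B_1)$ with $\hat\varphi\ge0$ and $\hat\varphi(0)=1$. Define real even functions $\psi\in C_c^\infty(B_4)$ and $k\in C_c^\infty(B_7)$ by

$$\hat\psi=q\hat\varphi,\qquad \hat k=q^2\hat\varphi.$$

Set $\psi_u(x)=\eta^{-1}\psi(u^Tx,v^Tx/\eta)$, and define $k_u$ in the same way. Choose a real $\chi\in C_c^\infty(B_2)$ equal to 1 on $B_1$, and put $g=\chi^2f$.

Since $\hat\psi(s,0)=0$, we have $\psi=\partial_2\Psi$ for some $\Psi\in C_c^\infty(B_4)$. Integration by parts gives

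$$\|\psi_u*g\|_\infty\le\|\Psi\|_\infty\sup_\Sigma|Dg|(\Sigma),$$

where $\Sigma$ ranges over all strips of width $8\eta$. This supremum tends to 0 with $\eta$. Otherwise a subsequence of the strips would converge to a line of positive $|Dg|$ mass. As $\psi_u*g$ is supported in $B_6$, (7) yields

$$\int(Q*f)\,\chi^2f=\mathbb E\int(M_uf)(\psi_u*g)=o(\eta^2),\qquad\text{where } Q=\mathbb E\,k_u.\tag{8}$$

*Step 3: moving the cutoff.* The kernel $Q$ is radial, supported in $B_7$, and bounded by $C/\eta$. For $14\eta\le r=|z|\le7$, a change of variable in the angular average gives

$$Q(z)=\frac1{2\pi r}\sum_\pm\int_{-7}^7\frac{k(\pm r\sqrt{1-\beta^2},w)}{\sqrt{1-\beta^2}}\,dw,\qquad \beta=\frac{\eta w}r.$$

By Taylor's theorem the integrand is

$$k(\pm r,w)+\tfrac12\beta^2\,(k\mp r\partial_1k)(\pm r,w)+O(\beta^4).$$

Since $\hat k(s,t)=O(t^4)$, we have $\int w^ik(x_1,w)\,dw=0$ for $0\le i\le3$ and all $x_1$. The first two terms therefore integrate to zero. Thus $|Q(z)|\le C\eta^4r^{-5}$, and so $\int|Q(z)||z|^2dz\le C\eta^3$. By symmetry,

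$$\int(Q*f)\chi^2f-\int\big(Q*(\chi f)\big)\chi f=\frac12\iint Q(x-z)\big(\chi(x)-\chi(z)\big)^2f(x)f(z)\,dx\,dz,$$

and the right side is $O(\eta^3)$. Together with (8), this gives

$$\int\hat Q\,|\widehat{\chi f}|^2=o(\eta^2).\tag{9}$$

*Step 4: positivity.* We have $\hat Q(\xi)=\mathbb E\,\hat k(u^T\xi,\eta v^T\xi)\ge0$. Since $q(0,t)=t^4/6+O(t^6)$, there are $s_0,\tau_0,c>0$ such that $\hat k(s,t)\ge c$ whenever $|s|\le s_0$ and $\tau_0/2\le t\le2\tau_0$.

Suppose that $\eta$ is small and $\tau_0\le\eta|\xi|\le2\tau_0$. Then $(u^T\xi,\eta v^T\xi)$ lies in this rectangle for a set of $u$ of measure at least a constant times $\eta$. So $\hat Q(\xi)\ge c'\eta$ on this shell, and (9) implies

$$\int_{\lambda\le|\xi|\le2\lambda}|\widehat{\chi f}|^2=o(1/\lambda)\qquad(\lambda\to\infty).$$

Summing over dyadic shells with the weight $\min\{4,|h|^2|\xi|^2\}$ gives $\|(\chi f)(\cdot+h)-\chi f\|_2^2=o(|h|)$. Using $|l|\le l^2$ once more,

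$$\|f(\cdot+h)-f\|_{L^1(B_{1/2})}=o(|h|).$$

Hence $Df=0$ on $B_{1/2}$. ∎

*Proof of Theorem 1.* First let $n=2$. Take a line that meets $\Omega$, and choose coordinates in which its chord is $I\times\{0\}$. Let $f^\pm$ be the traces on it. As $\eta\to0$,

$$f(x_1,\eta x_2)\to f^-(x_1)+\big(f^+(x_1)-f^-(x_1)\big)\sigma(x_2)$$

locally in $L^1(I\times\mathbb R)$, and by boundedness locally in $L^2$. The limit is thus attainable. So is $f^-(x_1)$, being a limit of integer step functions of one variable. By Lemma 2, the jump $f^+-f^-$ is a constant integer along the whole chord.

Let $\Omega'$ be convex and open, with compact closure in $\Omega$. Each line that meets $\Omega'$ and has a nonzero jump contributes at least a fixed amount to the mass of $|Df|$ on a slightly larger compact set. So there are finitely many such lines. Subtract the corresponding integer multiples of hard limiters from $f$. By Lemma 3, what remains is constant on $\Omega'$.

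Now let $n>2$. Let $V$ be a two-dimensional subspace, with orthogonal projection $\pi_V$. The projection of $S$ to $V^\perp$ has tangential Jacobian $|\pi_V\nu|$. By (2) and the coarea formula, the restriction of $f$ to almost every plane $P$ parallel to $V$ has the locally finite gradient

$$[f]\,\frac{\pi_V\nu}{|\pi_V\nu|}\,\mathcal H^1|_{S\cap P}.$$

The planar case applies to these restrictions. It shows that $\mathcal H^1$-almost every $x\in S\cap P$ has the following property:

$$S\text{ contains almost every point of the chord }\Omega\cap\big(x+(V\cap\nu(x)^\perp)\big).\tag{10}$$

By the coarea formula again, (10) holds for $\mathcal H^{n-1}$-almost every $x\in S$ with $\pi_V\nu(x)\ne0$. By Fubini's theorem, almost every $x\in S$ satisfies (10) for almost every $V$. For uniformly distributed $V$, the line $V\cap\nu(x)^\perp$ is uniformly distributed in $\nu(x)^\perp$. Polar coordinates now show that $S$ contains almost all of $\Omega\cap(x+\nu(x)^\perp)$.

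So, up to a null set, $S$ is a union of full hyperplane sections of $\Omega$. The union is locally finite because $\mathcal H^{n-1}|_S\le|Df|$. Within each of these hyperplanes, the planar case shows that the jump is constant on almost every chord in any given direction. It is therefore constant. Subtracting the corresponding hard limiters leaves a function with zero gradient on $\Omega'$. ∎

## 3. Application to Artificial Neural Networks

Recall that a set has finite perimeter if its indicator has bounded variation. Convex sets and sets with piecewise smooth boundary are examples.

**Theorem 2.** *Let $f$ be the decision function of a partition of $I_n$ into finitely many sets of finite perimeter. Then $f$ is an $L^2(I_n)$ limit of members of $\mathcal N$ if and only if it coincides with a member of $\mathcal N$ on each smaller concentric cube.*

*Proof.* Necessity is Theorem 1. For sufficiency, let $x_0$ be the center of the cube. The function $f(x_0+\rho(x-x_0))$ agrees on $I_n$ with a member of $\mathcal N$ for $0<\rho<1$, and it tends to $f$ in $L^2$ as $\rho\to1$. ∎

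Applying Theorem 1 to $Lf$ gives the same statement for output weights in $L^{-1}\mathbb Z$, for any fixed positive integer $L$. Thus no fixed precision suffices for a curved boundary or for the corner of a box. Staircase activations with finitely many integer steps do not help either, since they are integer sums of hard limiters.

Some regularity is needed in Theorem 2, because every decision function that depends only on $x_1$ is attainable. One conclusion, however, holds for arbitrary measurable regions: a decision region cannot be an isolated island.

**Theorem 3.** *Let $f$ be attainable in $\Omega\subset\mathbb R^n$, and let $E\subset\Omega$ be a closed ellipsoid. If $f$ is constant on a neighborhood of the boundary of $E$, then it is constant on $E$.*

*Proof.* By restriction to planes, an affine change of variable, and subtraction of a constant, we may assume that $n=2$, that $E=\overline B_1$, and that $f=0$ for $\big||x|-1\big|\le3\delta$. Put $f_0=f1_E$. By (3),

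$$W_tf_0(x)=-\frac t\pi\int\frac{f_0(z)\,dz}{(t^2-|x-z|^2)^{3/2}}\qquad\text{for } t>|x|+1-2\delta.$$

This function is real analytic on a connected set of points $(x,t)$. For $|x|<\delta$ and $|t-1|<\delta$ it equals $W_tf(x)$, which is an integer. It is therefore constant, and letting $t\to\infty$ shows that the constant is 0.

Expanding in powers of $1/t$ gives $\int f_0(z)|x-z|^{2i}dz=0$ for all $x$ and all $i\ge0$. So the convolution of $f_0$ with a Gaussian vanishes, and $f_0=0$. ∎

Lemma 1 also gives numerical bounds. Center the unit square at the origin, and let $f(x)=\sigma(x_1)\sigma(x_2)$ and $t=\frac14$. On $B_t$ we have

$$W_tf(x)=\frac12-\frac1\pi\arctan\frac{x_1x_2}{t\sqrt{t^2-|x|^2}}.$$

For $x_2<0$ this follows from (4). For $x_2>0$ it follows from $f(x_1,x_2)+f(x_1,-x_2)=\sigma(x_1)$.

With $s=|x|^2/t^2$, the arctangent is at most $\arcsin\frac s{2-s}\le\frac\pi2\cdot\frac s{2-s}$ in absolute value. So $W_tf(x)$ is at distance at least $\frac{1-s}{2-s}$ from the integers. For every $G\in\mathcal N$, therefore,

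$$\int_{[-1/2,1/2]^2}|G-f|^2\ \ge\ \frac14\int_{B_t}|W_tG-W_tf|^2\ \ge\ \frac\pi{64}\Big(\frac32-2\log2\Big)>\frac1{180}.\tag{11}$$

## 4. Results for Other Error Criteria

We now measure error by $\int\Phi(|G-f|)\,d\mu$. Here $\mu$ is a probability distribution of inputs, and $\Phi\ge0$ is a loss defined on the nonnegative integers, with $\Phi(0)=0$. The two theorems of this section locate, within a logarithm, the growth of $\Phi$ at which integer weights cease to be universal.

**Theorem 4.** *Suppose that $\Phi(t)=o(t)$ as $t\to\infty$. For every Borel probability measure $\mu$ on $\mathbb R^n$, every bounded Borel $f:\mathbb R^n\to\mathbb Z$, and every $\varepsilon>0$, there is a $G\in\mathcal N$ with $\int\Phi(|G-f|)\,d\mu<\varepsilon$.*

The proof uses strips that are disjoint in a central band and overlap heavily outside a slightly wider one. Put $c_0=e^{-3}/4$ and $R_0=[-\frac34,\frac34]\times[0,2e^3]$.

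**Lemma 4.** *There are nonnegative $K_k\in\mathcal N$ on $\mathbb R^2$ with the following properties:*

(a) *$\int K_k(x_1,x_2)\,dx_2=c_0$ for every $x_1$;*

(b) *$K_k\le1_{R_0}$ where $|x_1|\le\frac34$;*

(c) *if $|x_1|>1$, the length of $\{x_2:K_k(x_1,x_2)\ne0\}$ tends to 0 as $k\to\infty$.*

*Proof.* For $1\le j\le k$, put $s_j=-1+2j/k$ and $v_j(x_1)=e^{-3s_j}(1-s_jx_1)$. Let $K_k$ be the sum, over $\epsilon\in\{0,1\}^k$, of the indicators of the strips

$$0\le x_2-\sum_{j=1}^k\epsilon_j2^{-j}v_j(x_1)<c_02^{-k}.$$

Each indicator is a difference of two hard limiters, and (a) is immediate.

If $|x_1|\le\frac34$, then $e^{-3s}(1-sx_1)$ is nonincreasing on $[-1,1]$. Hence $2e^3\ge v_1\ge\dots\ge v_k\ge c_0$. Two digit strings that first differ at place $j$ give sums that differ by at least $2^{-k}v_j\ge c_02^{-k}$. This proves (b).

If $|x_1|>1$, choose $i$ with $|s_i-1/x_1|\le2/k$. Then $k-i\to\infty$, and $|v_j|\le C(j-i+1)/k$ for $j>i$, where $C$ depends only on $x_1$. The strips that share their first $i$ digits meet the vertical line inside one interval of length $3C2^{-i}/k+c_02^{-k}$. The total length is at most $3C/k+c_02^{i-k}$, which proves (c). ∎

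*Proof of Theorem 4.* Replacing $\Phi(t)$ by its majorant $\sup_{i\ge1}\Phi(i)\min\{1,t/i\}$, which is still $o(t)$, we may assume that $\Phi$ is nondecreasing and subadditive. For integer valued $g$, put

$$d_\mu(g)=\inf_{G\in\mathcal N}\int\Phi(|g-G|)\,d\mu.$$

This quantity is even and subadditive in $g$, and it is at most $\Phi(1)\int|g|\,d\mu$.

First consider a planar measure $d\rho=\omega(x_1)\,dx_1dx_2$, where $\omega\ge0$ is bounded and integrable on $\mathbb R$. Let $\kappa<\infty$ be the least constant such that $d_\rho(g)\le\kappa\|g\|_{L^1(m)}$ for all integer valued $g\in L^1(m)$.

Write $K_k=K_k'+K_k''$, where $K_k'$ is the part on $|x_1|\le1$. By (a) and (b),

$$\|1_{R_0}-K_k'\|_{L^1(m)}=m(R_0)-\tfrac32c_0+\tfrac12c_0=(1-c_1)\,m(R_0),\qquad c_1=c_0/m(R_0).$$

For every $\delta>0$ we have $\Phi(t)\le C_\delta1_{t>0}+\delta t$. So (a), (c) and dominated convergence in $x_1$ give $\int\Phi(K_k'')\,d\rho\to0$. Hence $d_\rho(1_{R_0})\le\kappa(1-c_1)m(R_0)$.

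Translating and rescaling $K_k$ gives the same bound, with the same $c_1$, for every rectangle with sides parallel to the axes. Integer combinations of disjoint rectangles are dense among the integer valued functions in $L^1(m)$. Thus $\kappa\le(1-c_1)\kappa$, and so $\kappa=0$.

Next let $\mu$ be any probability measure on the plane, and let $R=[0,L)^2$. The convolution of $\mu$ with the uniform distribution on $[0,\delta]^2$ is dominated by a measure $\rho$ of the above kind, with $\omega(x_1)=\delta^{-2}\mu([x_1-\delta,x_1]\times\mathbb R)$. So there are $G\in\mathcal N$ and $h\in[0,\delta]^2$ with

$$\int\Phi\big(|1_R(x+h)-G(x+h)|\big)\,d\mu(x)<\delta.$$

As $\delta\to0$, $1_R(x+h)\to1_R(x)$ at every point. Hence $d_\mu(1_R)=0$. Letting $L\to\infty$ gives $d_\mu(\sigma(x_1)\sigma(x_2))=0$.

Finally, let $\mu$ be a probability measure on $\mathbb R^n$, and let $Z$ be the group of $g$ with $d_\mu(g)=0$. Applying the planar result to affine images of $\mu$ shows that $Z$ contains the product of any two units. It follows that $Z$ is stable under multiplication by a unit. So $Z$ contains the indicators of all half-open boxes, hence those of all Borel sets, and hence $f$. ∎

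In particular, an integer network can agree exactly with a decision function outside a set of measure $\varepsilon$. By (11), for the quarter square its error must then exceed $(180\varepsilon)^{-1/2}$ somewhere.

**Theorem 5.** *Suppose that $d\mu\ge c(1+|x|)^{-a}dx$ for some $a,c>0$, and let $\Phi(t)=t\log(e+t)$. Let $f:\mathbb R^n\to\mathbb Z$ be bounded, Borel, constant outside a bounded set, and not constant almost everywhere. Then*

$$\inf_{G\in\mathcal N}\int\Phi(|G-f|)\,d\mu>0.$$

*In particular, $f$ is not an $L^p(\mu)$ limit of members of $\mathcal N$ for any $p>1$.*

Here "almost everywhere" refers to Lebesgue measure.

*Proof.* Suppose that the infimum is 0. We may take $f$ to have compact support and $a\ge2$ to be an integer. Put $w(s)=(1+|s|)^{-a}$. Restricting to a suitable plane, we may assume that $n=2$ and that

$$\iint\Phi(|G_k-f|)\,w(x_1)w(x_2)\,dx\to0\qquad\text{with } G_k\in\mathcal N.$$

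Let $H$ be the Hilbert transform. We use three classical facts [S]. First, $H^2=-1$ on $L^2$. Second, $H$ is of weak type $(1,1)$. Third, if $g$ is supported in an interval $J$, then $\int_J|Hg|\le C\int\Phi(|g|)+C$, with $C$ depending only on the length of $J$.

Put $\Delta_bg(s)=g(s+b)-g(s)$. For $g\in L^1(w)$, let $g_i=g1_{[i,i+1)}$ and define $Tg=\sum_{i\in\mathbb Z}\Delta_1^aHg_i$. The kernel of $T$ is

$$\zeta(s)=\frac{(-1)^aa!}{\pi s(s+1)\cdots(s+a)}.$$

For $|s-i|>a+2$, the $i$th term is at most $C\|g_i\|_1w(s-i)$ in absolute value. Also $w*w\le Cw$. On the remaining interval, apply the third fact to $g_i/\delta$. Summing over $i$ gives, for $0<\delta<1$,

$$\|Tg\|_{L^1(w)}\le C_\delta\int\Phi(|g|)\,w+C\delta.\tag{12}$$

The same splitting, with the weak type inequality, shows that $T$ maps convergence in $L^1(w)$ to local convergence in measure.

Let $T_1$ and $T_2$ act in $x_1$ and $x_2$. By (12), $T_2(G_k-f)\to0$ in $L^1(w\otimes w)$. Along a subsequence, therefore, $T_1T_2G_k\to T_1T_2f$ locally in measure.

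The operator $T$ annihilates constants. It equals $H\Delta_1^a$ on $L^2$ and on a single step. Hence

$$T_1T_2\big[\sigma(y^Tx+\theta)\big]=-\operatorname{sgn}(y_1y_2)\,\big(\Delta_{y_1}^a\Delta_{y_2}^a\sigma\big)(y^Tx+\theta),$$

which is integer valued. So $T_1T_2f$ is integer valued.

For large $x_1$ and $x_2$,

$$T_1T_2f(x)=\int f(z)\,\zeta(x_1-z_1)\,\zeta(x_2-z_2)\,dz.$$

This is continuous and smaller than 1 in absolute value, so it vanishes. For large $s$ we have $\zeta(s-r)=\sum_{j\ge0}p_j(r)s^{-a-1-j}$, where $p_j$ is a polynomial of degree exactly $j$. Comparing coefficients shows that all moments of $f$ vanish. Thus $f=0$ almost everywhere, a contradiction. ∎

## 5. Summary

In two or more dimensions, mean square approximation by one layer of hard limiters needs output weights of unbounded precision, even for targets with the values 0 and 1. For regions of finite perimeter, Theorem 2 identifies all the exceptions. Table 1 compares the results.

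**Table 1**

| Output weights | Error criterion | Decision functions approximated | Reference |
|---|---|---|---|
| Real | $L^p(\mu)$, $1\le p<\infty$, any $\mu$ | All | [C], [H] |
| Integer | $L^2(I_n)$, finite perimeter | Exactly those represented on every smaller concentric cube | Theorem 2 |
| Integer | $L^2(I_n)$, no regularity | None with an isolated island | Theorem 3 |
| Integer | Any loss $o(t)$, any $\mu$ | All | Theorem 4 |
| Integer | Loss $t\log(e+t)$, heavy-tailed $\mu$ | No nonconstant one that is constant near infinity | Theorem 5 |

Thus integer weights are universal in $L^p(\mu)$ for all $\mu$ when $p<1$, and are not when $p>1$. We have not settled the case $p=1$, nor the range $1\le p<2$ for Lebesgue measure on the cube. The wave operator is local but unbounded on these spaces, while the operator of Theorem 5 needs control of the network along entire lines. We also do not have a full description of the attainable functions of unbounded variation.
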